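# Sparse Laplacian Least Squares on Graphs without Restricted Isometry: Convex and Quantile Rounding Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive sensing methods for local clustering minimize $\|y-Lx\|_2$ over $s$-sparse vectors, where $L$ is a graph Laplacian. Their guarantees assume that $L$ has the restricted isometry property. We ask how well this problem can be solved on an arbitrary graph. We first show that one convex program comes within a factor $1+\epsilon$ of the optimal residual with sparsity $O(s/\epsilon)$. We then round a linear program by averaging quantiles, and obtain sparsity $(1+\epsilon)s$ with residual $O(\epsilon^{-3/2})$ times the optimum. All constants are absolute. The first method runs in polynomial time, and so does the second when the edge weights have polynomially bounded ratio. Finally, we prove that a factor $c\,\epsilon^{-1/2}$ is NP-hard at sparsity $(1+\epsilon)s$, so a polynomial loss in $1/\epsilon$ is unavoidable.

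## 1 Introduction

Finding one community in a large network is a basic task in data analysis. The indicator vector of a community is almost annihilated by the graph Laplacian, so the task can be posed as sparse recovery. Lai and Mckenzie (2020) did this with ClusterPursuit, and Shen, Lai and Li (2023) with Local Cluster Extraction (LCE). Shen and Kang (2025) build semi-supervised and unsupervised methods from repeated calls to LCE. Each call solves a sparse least squares problem whose sensing matrix consists of columns of $L$.

These works use Subspace Pursuit (Dai and Milenkovic, 2009), under a bound such as $\delta_{3s}(L)<0.4859$ on the restricted isometry (RIP) constant. Lai and Mckenzie verify this when the clusters are nearly perfect expanders and $s$ is at most $13\%$ of the smallest one. The condition is fragile. On a cycle, $I-D^{-1}A$ already has $\delta_1=1/2$. Moreover, every set $C$ gives $\delta_{|C|}\ge 1-\|L\mathbf 1_C\|_2^2/|C|$, so a good cluster destroys the RIP at its own scale. In particular $\delta_n\ge1$, and the RIP condition in Assumption 1 of Shen and Kang can only hold at a lower order, as in their Lemma 1.

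General results on sparse regression do not remove the condition. The problem is NP-hard (Natarajan, 1995), and under standard assumptions it stays hard when both sparsity and residual are relaxed by large factors (Foster, Karloff and Thaler, 2015). The best known general algorithms nearly match the optimal residual with sparsity $O(\kappa s)$, where $\kappa$ is the restricted condition number (Axiotis and Sviridenko, 2021). For additive error, Lin, Mirrokni and Woodruff (2026) show under a small-set expansion hypothesis that the exponent of $\kappa$ cannot be lowered. For the Laplacian of a cycle, $\kappa$ is at least of order $s^4$.

Some related graph problems are tractable. Quadratics with an $\ell_0$ penalty can be minimized exactly, under mild conditions, when the Hessian is an M-matrix (Atamtürk and Gómez, 2018). Our Hessian is $L^2$, which generally has positive off-diagonal entries. Outliers can also be removed optimally when smoothness is measured by the Lipschitz constant (Kyng et al., 2015). That objective is evaluated edge by edge, whereas $Lx$ involves cancellation between edges.

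In this paper we ask: **does the sparse Laplacian problem need any RIP or condition number assumption?** If a constant factor in the residual is allowed, it does not. To our knowledge, no such guarantee for arbitrary graphs was known. We make three contributions.

1. We prove an oracle inequality with leading constant one for a convex method. It replaces the sparsity $O(\kappa s)$ by $O(s/\epsilon)$, at the price of a factor $1+\epsilon$ in the residual (Theorem 1).
2. Our main result lowers the sparsity to $(1+\epsilon)s$, with residual factor $O(\epsilon^{-3/2})$ (Theorem 2). It also gives an $O(s^{3/2})$-approximation that relaxes no constraint.
3. We prove that factors $c\,\epsilon^{-1/2}$ and $s^{1/2-\rho}$, for any $\rho>0$, are NP-hard in the two settings of item 2 (Theorem 3).

Section 2 fixes the problem. Sections 3 and 4 describe the two methods, Section 5 gives the lower bound, and Section 6 discusses limitations. Proofs are in Appendix A.

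## 2 Preliminaries and Model Assumptions

Let $G=(V,E)$ have $n$ nodes, a symmetric nonnegative adjacency matrix $A$, and degrees $d_i$. Fix node weights $\mu_i>0$, write $\mu(S)=\sum_{i\in S}\mu_i$, and set
$$
(Lx)_i=\frac1{\mu_i}\sum_jA_{ij}(x_i-x_j),\qquad \langle x,y\rangle=\sum_i\mu_ix_iy_i,\qquad \|x\|_0=\mu(\operatorname{supp}x).
$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are also weighted by $\mu$. The choice $\mu\equiv1$ gives $L=D-A$ with the usual norms. The choice $\mu=d$ gives $L=I-D^{-1}A$, with sparsity measured by volume. We will use
$$
\langle\phi,Lh\rangle=\sum_{\{i,j\}\in E}A_{ij}(\phi_i-\phi_j)(h_i-h_j),\qquad \|Lh\|_1=2\|(Lh)_+\|_1. \tag{1}
$$
The second identity follows from the first with $\phi=\mathbf 1$.

Given $y\in\mathbb R^V$, a budget $s>0$ and a set $U$ of removed columns, the problem is
$$
\mathrm{OPT}=\min\{\|y-Lx\|_2:\ \|x\|_0\le s,\ x_U=0\}. \tag{2}
$$
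ClusterPursuit has $U=\emptyset$ and $y=L\mathbf 1_\Omega$ for an initial cut $\Omega$. LCE has $y=L\mathbf 1_{V\setminus U}=-L\mathbf 1_U$.

Our two assumptions are normalizations of rational input data.

**Assumption 1.** The vector $y$ lies in the range of $L$.

**Assumption 2.** Every edge has weight at least $1$. We put $W=\lceil\sum_{i,j}A_{ij}\rceil$ and suppose $E\ne\emptyset$.

Projecting $y$ orthogonally onto the range subtracts the same nonnegative number from all squared residuals. An approximation ratio for the projected problem therefore holds for the original one. Assumption 2 is obtained by rescaling $A$, and $W\le n^2$ for unweighted graphs.

**Remark 1.** The clustering papers combine $I-D^{-1}A$ with unweighted norms. On regular graphs this is (2) up to scaling. In general, apply our results to $D-A$ and $Dy$ with $\mu\equiv1$. The sparsity bounds then count nodes, and the residual ratios are multiplied by $d_{\max}/d_{\min}$.

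## 3 Sparse Solutions via Energy Thresholding

The Lasso adds an $\ell_1$ penalty to the squared residual. We add it to the Dirichlet energy instead. For $\tau>0$, *energy thresholding* returns any
$$
\mathrm{ET}(y,\tau)\in\arg\min_x\ \tfrac12\langle x,Lx\rangle-\langle y,x\rangle+\tau\|x\|_1. \tag{3}
$$
Assumption 1 makes the objective coercive. A rational minimizer can be computed in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). The optimality conditions say that the residual $r=y-Lx$ satisfies
$$
|r_i|\le\tau\ \text{ for all } i,\qquad r_i=\tau\operatorname{sign}(x_i)\ \text{ if } x_i\ne0. \tag{4}
$$

Program (3) is not new. It is a signed form of flow diffusion (Fountoulakis, Wang and Yang, 2020) and of the divisible sandpile (Levine and Peres, 2009). It is close to $\ell_1$-regularized PageRank (Fountoulakis et al., 2019), and Caflisch et al. (2015) study its continuum version. The usual support bound for such programs involves the total mass of $y$. The next theorem instead compares the minimizer with every sparse vector, however large $y$ is.

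**Theorem 1.** *Let $x=\mathrm{ET}(y,\tau)$. For every $z$ with $\|z\|_0\le s$, writing $e=y-Lz$, we have*

*(a)* $\ \|y-Lx\|_2^2\le\|e\|_2^2+4\tau^2s$,

*(b)* $\ \sqrt{\|x\|_0}\le\sqrt{2s}+\|e\|_2/\tau$,

*(c)* $\ \|L(x-z)\|_1\le4\tau s+2\|(|e|-\tau)_+\|_1\le4\tau s+\|e\|_2^2/(2\tau)$.

For $U=\emptyset$ and $0<\epsilon\le1$, choose $\tau^2s$ between $\epsilon\,\mathrm{OPT}^2/16$ and $\epsilon\,\mathrm{OPT}^2/4$. Then
$$
\|y-Lx\|_2^2\le(1+\epsilon)\,\mathrm{OPT}^2,\qquad \|x\|_0\le30s/\epsilon .
$$
The search for $\tau$ and the case $\mathrm{OPT}=0$ are handled as in Appendix A.4. Theorem 1 also gives the prediction rate of best subset selection, with no restricted eigenvalue condition.

**Corollary 1.** *Let $\mu\equiv1$, $1\le s\le n$ and $\|z\|_0\le s$. Let $y$ be the projection of $Lz+\xi$ onto the range of $L$, where $\xi\sim N(0,I)$. Then $x=\mathrm{ET}(y,\sqrt{2\log(3n/s)})$ satisfies*
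$$\mathbb E\|L(x-z)\|_2^2\le36\,s\log(3n/s).$$

## 4 Sparse Solutions via Quantile Rounding

Energy thresholding ignores $U$, and it can double the sparsity. To see why, take a connected graph with $n$ odd, $\mu\equiv1$ and $y=Lu$. As $\tau\to0$, the output tends to $u$ minus its *median*. The sparsest solution is $u$ minus its *mode*. If the mode occupies just under half of the nodes, the two supports can differ by a factor close to $2$.

We therefore need a graph analogue of the mode. Given $u$, we seek a vector $g$ with small $\|Lg\|_1$ that equals $u$ on as much of the graph as possible. Our procedure has four stages:

1. Compute $u=\mathrm{ET}(y,\tau)$. Theorem 1(c) turns (2) into an $\ell_1$ problem around $u$.
2. Relax each unknown value $g_i$ to a probability distribution, and solve a linear program.
3. Average every distribution over the same short window of quantiles.
4. Apply ET again, to convert the resulting $\ell_1$ error into an $\ell_2$ error.

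For a bound $B>0$, the allowed values are
$$
\Lambda=\{u_k+mB/W:\ k\in V,\ m\in\mathbb Z,\ |m|\le nW\}.
$$
The program has a distribution $p_i$ on $\Lambda$ for each node. For each ordered pair of neighbors it has a distribution $p_{ij}$ on $\Lambda^2$ with marginals $p_i$ and $p_j$. With
$$
\Delta_i(a)=\sum_{j\ne i}A_{ij}\sum_bp_{ij}(a,b)\,(a-b),
$$
the program is
$$
\min\sum_i\mu_i\bigl(1-p_i(u_i)\bigr)\quad\text{s.t.}\quad\sum_{i,a}\Delta_i(a)_+\le B,\qquad p_i(u_i)=1\ \ (i\in U). \tag{5}
$$
Auxiliary variables for the positive parts make it linear.

To round a solution, let $\alpha_i=\sum_{a>u_i}p_i(a)$. For $0\le t\le1$, define the contribution of the top mass $t$ of $p_i$ to its mean:
$$
F_i(t)=\max\Bigl\{\sum_aa\,q(a):\ 0\le q\le p_i,\ \sum_aq(a)=t\Bigr\}.
$$
For a window width $\omega\in(0,1)$, put
$$
g^t=\frac{F(t+\omega)-F(t)}{\omega},\qquad \mathcal T=\{0,\alpha_1,\dots,\alpha_n\}\cap[0,1-\omega].
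$$

The variables in (5) are those of the metric labeling relaxation of Chekuri et al. (2005), who round convex edge costs at a common random quantile. Our cost is not a sum over edges, which is why we use the constraint on $\Delta$ and a window of quantiles. The key fact is that each $F(t)$ is nearly subharmonic, by the argument that proves subadditivity of expected shortfall (Acerbi and Tasche, 2002). By (1), it is then nearly harmonic in $\ell_1$.

> **Algorithm 1: Quantile Rounding Pursuit**
>
> **Require:** $A,\mu,y,U,s$, a tolerance $\epsilon\in(0,1]$, a scale $\tau>0$
>
> **Ensure:** a sparse vector $x^\#$
>
> 1. $u\leftarrow\mathrm{ET}(y,\tau)$, $\ B\leftarrow5\tau s$, $\ \omega\leftarrow\epsilon/3$
> 2. Solve (5), and stop if it is infeasible
> 3. $g\leftarrow g^t$ for the $t\in\mathcal T$ that minimizes $\|u-g^t\|_0$
> 4. $w\leftarrow\mathrm{ET}(Lg,\,120\tau/\epsilon^2)$
> 5. $x^\#\leftarrow u-g+w$

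**Proposition 1.** *Let $u$, $B>0$ and $\omega\in(0,1)$ be arbitrary. Suppose some $z$ satisfies $z_U=0$, $\|z\|_0\le s$ and $\|L(u-z)\|_1\le B$. Then (5) is feasible, and Steps 2 and 3 produce $g$ with*
$$
g_U=u_U,\qquad\|u-g\|_0\le\frac s{1-\omega},\qquad\|Lg\|_1\le\frac{4B}\omega .
$$

**Theorem 2.** *If $\mathrm{OPT}\le\tau\sqrt s\le2\,\mathrm{OPT}$, the output of Algorithm 1 satisfies*
$$
\|x^\#\|_0\le(1+\epsilon)s,\qquad\mu(U\cap\operatorname{supp}x^\#)\le\frac{\epsilon s}2,\qquad\|y-Lx^\#\|_2\le175\,\epsilon^{-3/2}\,\mathrm{OPT}.
$$
*For every instance, a vector with these properties can be found without knowing $\mathrm{OPT}$, in time polynomial in $W$ and the input length.*

When $\mu\equiv1$ and $s$ is an integer, take $\epsilon=1/(2s)$. By integrality, $\|x^\#\|_0\le s$ and $x^\#_U=0$. Thus (2) has a $500\,s^{3/2}$-approximation with both constraints met exactly.

The nearly exact budget is useful for clustering: once most of a cluster is in the support, little room remains for other nodes. For $C\subset V$, let $\theta=\|L\mathbf 1_C\|_2/\sqrt{\mu(C)}$. Suppose $\lambda>0$ satisfies
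$$
\sum_{\{i,j\}\subset C}A_{ij}(f_i-f_j)^2\ge\lambda\min_{c\in\mathbb R}\sum_{i\in C}\mu_i(f_i-c)^2\quad\text{for all } f.
$$

**Corollary 2.** *Let $U\subsetneq C$ with $\mu(U)\ge\gamma\mu(C)$, and let $0<\epsilon\le\gamma$. Apply Theorem 2 to $y=-L\mathbf 1_U$ and $s=\mu(C\setminus U)$. Then $C^\#=\{i:(x^\#+\mathbf 1_U)_i>1/2\}$ satisfies*
$$
\frac{\mu(C^\#\triangle C)}{\mu(C)}\le\epsilon+\frac{4000\,\theta}{\gamma\lambda\,\epsilon^{3/2}} .
$$

With a suitable $\epsilon$, the LCE formulation therefore recovers $C$ with relative error $o(1)$ whenever $\gamma$ is fixed and $\theta=o(\lambda)$. Nothing is assumed about the rest of the graph. If $L^{in}$ is the Laplacian of the intra-cluster edges, then $\theta$ is at most the operator norm of $L-L^{in}$.

## 5 Hardness of Approximation

The ratio in Theorem 2 grows as $\epsilon\to0$. Unless $\mathrm P=\mathrm{NP}$, this is true of every efficient algorithm.

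**Theorem 3.** *There is an absolute constant $c>0$ such that the following tasks are NP-hard on unweighted bipartite graphs with $\mu\equiv1$ and $U=\emptyset$.*

*(a) For any fixed $\epsilon\in(0,c]$, find $x$ with $\|x\|_0\le(1+\epsilon)s$ and $\|y-Lx\|_2\le c\,\epsilon^{-1/2}\,\mathrm{OPT}$.*

*(b) For any fixed $\rho\in(0,1/2)$, find $x$ with $\|x\|_0\le s$ and $\|y-Lx\|_2\le s^{1/2-\rho}\,\mathrm{OPT}$.*

Adding loops makes a graph regular without changing $D-A$. The same bounds therefore hold for $I-D^{-1}A$ on regular graphs with loops.

## 6 Conclusion and Discussion

**Conclusion and Limitation.** Sparse least squares with a Laplacian sensing matrix has a constant factor approximation with arbitrarily small relative slack in the sparsity, whatever the conditioning. Several points remain open.

- The best exponent of $1/\epsilon$ lies between $1/2$ and $3/2$, and we do not determine it.
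- Theorem 2 is only pseudo-polynomial for exponentially spread edge weights. Theorem 1 has no such restriction.
- For constant $\epsilon$, the output may use removed columns of total weight $\epsilon s/2$.
- Program (5) is large, and we have run no experiments. Corollary 2 describes what the sparse formulation achieves and is not claimed to improve on flow-based clustering.

## A Lemmas and deferred proofs

The first two lemmas are standard. They are discrete forms of Kato's inequality and of the $L^1$ estimate of Brezis and Strauss (1973).

**Lemma 1.** *If $|\phi_i|\le1$ for all $i$, and $\phi_i=\operatorname{sign}(h_i)$ whenever $h_i\ne0$, then $\langle\phi,Lh\rangle\ge0$.*

*Proof.* If $h_i>h_j$, then $h_i>0$ or $h_j<0$, so $\phi_i\ge\phi_j$. Every term of the sum in (1) is therefore nonnegative. $\square$

**Lemma 2.** *If $f$ is in the range of $L$ and $w=\mathrm{ET}(f,\tau)$, then $\|w\|_0\le\|f\|_1/\tau$ and $\|f-Lw\|_2^2\le\tau\|f\|_1$.*

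*Proof.* Let $r=f-Lw$ and $\phi=\operatorname{sign}(r)$. By (4), Lemma 1 applies with $h=w$. Hence $\|r\|_1=\langle\phi,r\rangle\le\langle\phi,f\rangle\le\|f\|_1$. Also by (4), $\tau\|w\|_0\le\|r\|_1$ and $\|r\|_2^2\le\tau\|r\|_1$. $\square$

The third lemma is the main step of the rounding.

**Lemma 3.** *Every feasible solution of (5) satisfies $\|LF(t)\|_1\le2B$ for all $t\in[0,1]$.*

*Proof.* Fix $i$, and let $q$ attain the maximum defining $F_i(t)$. Write $q(a)=\chi(a)p_i(a)$ with $0\le\chi\le1$. For a neighbor $j$, set
$$q_j(b)=\sum_a\chi(a)p_{ij}(a,b).$$
The marginal constraints give $0\le q_j\le p_j$ and $\sum_bq_j(b)=t$. Hence $F_j(t)\ge\sum_bb\,q_j(b)$, and
$$
F_i(t)-F_j(t)\le\sum_{a,b}\chi(a)\,p_{ij}(a,b)\,(a-b).
$$
The function $\chi$ does not depend on $j$. Multiplying by $A_{ij}$ and summing gives
$$
\mu_i\,(LF(t))_i\le\sum_a\chi(a)\Delta_i(a)\le\sum_a\Delta_i(a)_+ .
$$
Thus $\|(LF(t))_+\|_1\le B$, and the second identity in (1) finishes the proof. $\square$

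### A.1 Proof of Theorem 1

Let $S=\operatorname{supp}z$, $h=x-z$ and $r=y-Lx$. Put $v=Lh=e-r$ and $\sigma=\operatorname{sign}(h)$. Outside $S$ we have $h=x$, so (4) gives
$$
r_i=\tau\sigma_i\quad\text{whenever } i\notin S\text{ and }h_i\ne0. \tag{6}
$$

(a) Define $\psi_i=\tau\sigma_i$ if $h_i\ne0$, and $\psi_i=r_i$ otherwise. Lemma 1 applied to $\psi/\tau$ gives $\langle\psi,v\rangle\ge0$. By (6), $\psi-r$ is supported on $S$, and its entries are at most $2\tau$ in absolute value. Therefore
$$
\|r\|_2^2-\|e\|_2^2=-2\langle r,v\rangle-\|v\|_2^2\le2\langle\psi-r,v\rangle-\|v\|_2^2\le\|\psi-r\|_2^2\le4\tau^2s .
$$

(b) Let $\nu=\mu(S\cup\operatorname{supp}x)$. By (4) and (6),
$$\langle\sigma,r\rangle\ge\tau(\nu-\mu(S))-\tau\mu(S)\ge\tau(\nu-2s).$$
By Lemma 1, $\langle\sigma,r\rangle\le\langle\sigma,e\rangle\le\sqrt\nu\,\|e\|_2$. Hence $\sqrt\nu\,(\sqrt\nu-\|e\|_2/\tau)\le2s$, which implies $\sqrt\nu\le\sqrt{2s}+\|e\|_2/\tau$.

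(c) Define $\phi_i=\sigma_i$ if $h_i\ne0$, and $\phi_i=-\operatorname{sign}(v_i)$ otherwise. By Lemma 1,
$$
\|v\|_1\le\|v\|_1+\langle\phi,v\rangle=2\sum_{i:\,h_i\ne0}\mu_i(\sigma_iv_i)_+ .
$$
When $h_i\ne0$, (4) and (6) give $\sigma_iv_i\le|e_i|-\tau+2\tau\mathbf 1_S(i)$. This proves the first inequality. The second follows from $(a-\tau)_+\le a^2/(4\tau)$. $\square$

### A.2 Proof of Corollary 1

Keep the notation above, with $\tau^2=2\log(3n/s)$, and put $\zeta=(|e|-\tau)_+$. Since $|v_i|\le2\tau+\zeta_i$,
$$\|v\|_2^2\le2\tau\|v\|_1+\tfrac12\|\zeta\|_2^2+\tfrac12\|v\|_2^2.$$
Theorem 1(c) then gives $\|v\|_2^2\le16\tau^2s+8\tau\|\zeta\|_1+\|\zeta\|_2^2$.

Each $e_i$ is a centered Gaussian of variance at most $1$. For $a\ge0$, it follows that
$$\mathbb P(\zeta_i>a)\le\frac s{3n}\exp(-\tau a-a^2/2).$$
Integrating gives $\mathbb E\|\zeta\|_1\le s/(3\tau)$ and $\mathbb E\|\zeta\|_2^2\le2s/3$. Hence $\mathbb E\|v\|_2^2\le32s\log(3n/s)+10s/3\le36s\log(3n/s)$. $\square$

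### A.3 Proof of Proposition 1

*The program has value at most $s$.* Let $f=u-z$, and call $i$ matched if $f_i=u_i$. All of $U$ is matched, and the unmatched nodes have weight at most $s$. On any connected component without a matched node, replace $f$ by the constant $u_k$, for some node $k$ of that component. Now every component has a matched node, and still $\|Lf\|_1\le B$.

Consider an edge with $f_i>f_j$, and let $H=\{l:f_l\ge f_i\}$. All terms in the expansion (1) of $\langle\mathbf 1_H,Lf\rangle$ are nonnegative, so
$$
f_i-f_j\le A_{ij}(f_i-f_j)\le\langle\mathbf 1_H,Lf\rangle\le B .
$$
Thus every $f_i$ is within $nB$ of some $u_k$. Let $f'_i$ be a nearest point of $\Lambda$ to $f_i$. Then $|f'_i-f_i|\le B/(2W)$, and matched nodes keep their values. Consequently
$$
\|Lf'\|_1\le B+\sum_{i,j}A_{ij}\frac BW\le2B .
$$
Take $p_i$ and $p_{ij}$ to be the point masses at $f'_i$ and $(f'_i,f'_j)$. Then $\sum_{i,a}\Delta_i(a)_+=\|(Lf')_+\|_1\le B$. This is a feasible solution of value at most $s$.

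*Rounding.* Take an optimal solution. Lemma 3 gives $\|Lg^t\|_1\le4B/\omega$ for every $t\in[0,1-\omega]$.

Let $\beta_i=\sum_{a<u_i}p_i(a)$. The maximum defining $F_i$ takes the values of $\Lambda$ in decreasing order, so $F_i$ has slope $u_i$ on $[\alpha_i,1-\beta_i]$. Hence $g^t_i=u_i$ for every $t$ in the possibly empty interval
$$I_i=[\alpha_i,\ 1-\omega-\beta_i].$$
For $i\in U$, this is all of $[0,1-\omega]$. In general its complement in $[0,1-\omega]$ has length at most $\alpha_i+\beta_i=1-p_i(u_i)$. For uniform $t\in[0,1-\omega]$ we obtain
$$
\mathbb E\,\mu(\{i:t\notin I_i\})\le\frac1{1-\omega}\sum_i\mu_i\bigl(1-p_i(u_i)\bigr)\le\frac s{1-\omega}.
$$
Choose a $t$ that meets this bound, and lower it to the largest element of $\mathcal T$ not exceeding it. The new point lies in every $I_i$ that contained $t$. Step 3 therefore finds $g$ with $\|u-g\|_0\le s/(1-\omega)$. $\square$

### A.4 Proof of Theorem 2

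Let $z$ solve (2). Since $\mathrm{OPT}\le\tau\sqrt s$, parts (a) and (c) of Theorem 1 give
$$
\|y-Lu\|_2^2\le5\tau^2s,\qquad\|L(u-z)\|_1\le\tfrac92\tau s\le B .
$$
Apply Proposition 1 with $\omega=\epsilon/3$. As $(1-\epsilon/3)^{-1}\le1+\epsilon/2$, we get
$$
(u-g)_U=0,\qquad\|u-g\|_0\le(1+\epsilon/2)s,\qquad\|Lg\|_1\le60\tau s/\epsilon .
$$
Lemma 2, with threshold $120\tau/\epsilon^2$, gives
$$\|w\|_0\le\epsilon s/2,\qquad \|Lg-Lw\|_2^2\le7200\,\tau^2s/\epsilon^3.$$
Both support bounds follow. Since $y-Lx^\#=(y-Lu)+(Lg-Lw)$,
$$
\|y-Lx^\#\|_2\le\bigl(\sqrt5+\sqrt{7200}\bigr)\epsilon^{-3/2}\tau\sqrt s\le175\,\epsilon^{-3/2}\,\mathrm{OPT}.
$$

It remains to remove the knowledge of $\mathrm{OPT}$. First compute one solution $x_0$ of $Lx_0=y$. Every other solution is obtained by subtracting a constant on each component. On a component meeting $U$, the condition $x_U=0$ either determines this constant or is infeasible. On any other component, the best constant is a $\mu$-weighted mode of $x_0$. This decides whether $\mathrm{OPT}=0$, and finds an optimal vector if so.

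Otherwise $\mathrm{OPT}^2$ is the positive value of a rational least squares problem on some set of columns, so it has polynomial bit length. Polynomially many powers of two therefore include a valid $\tau$. Run Algorithm 1 for each of them. Among the outputs obeying both support bounds, return one of least residual. Since $|\Lambda|\le n(2nW+1)$, the total time is polynomial in $W$ and the input length. $\square$

### A.5 Proof of Corollary 2

Put $m=\mu(C)$, $K=175\epsilon^{-3/2}$ and $f=x^\#+\mathbf 1_U$. The vector $\mathbf 1_{C\setminus U}$ is feasible for (2), so $\|Lf\|_2\le K\theta\sqrt m$. Also $\|f\|_0\le(1+\epsilon)m$, and $f=1$ on a set $U'\subset U$ with $\mu(U')\ge\gamma m/2$.

Let $\tilde f$ be $f$ truncated to $[0,1]$. Truncation is monotone and $1$-Lipschitz, so (1) gives
$$
\langle\tilde f,L\tilde f\rangle\le\langle\tilde f,Lf\rangle\le\sqrt2\,K\theta m .
$$
On the other hand, $\tilde f=1$ on $U'$ and $\tilde f\le1/2$ on $C\setminus C^\#$. The definition of $\lambda$ and the pairwise formula for variance give
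$$
\langle\tilde f,L\tilde f\rangle\ge\frac\lambda m\sum_{\{i,j\}\subset C}\mu_i\mu_j(\tilde f_i-\tilde f_j)^2\ge\frac{\lambda\gamma}8\,\mu(C\setminus C^\#).
$$
Finally, $\mu(C^\#)\le(1+\epsilon)m$ implies $\mu(C^\#\triangle C)\le\epsilon m+2\mu(C\setminus C^\#)$. The claim follows from $16\sqrt2\cdot175<4000$. $\square$

### A.6 Proof of Theorem 3

We use the following result of Berman and Karpinski (1999). There is a constant $\eta\in(0,1)$ such that, given an integer $K$ and a graph $H$ on $m$ vertices with degrees at most $3$, it is NP-hard to distinguish $\operatorname{maxcut}(H)\ge K$ from $\operatorname{maxcut}(H)\le K-\eta m$.

*Construction.* Fix an integer $N\ge1$ and put $M=2Nm$. Build a bipartite graph $G$ and a vector $u$ as follows.

- For each vertex $k$ of $H$, create a block $R_k$ of $N$ nodes, with $u$-values $M,2M,\dots,NM$.
- For each $k$, create eight *vertex tests*, each adjacent to all of $R_k$. Four have $u=1$ and four have $u=-1$.
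- For each edge $kl$ of $H$, create an *edge test* adjacent to all of $R_k\cup R_l$, with $u=0$.

Then $n\le(N+10)m$. Set $y=Lu$ and $s=n-4m-K$. For a candidate $x$, put $g=u-x$, and call $i$ matched if $g_i=u_i$. The residual is $Lg$, and there are $n-\|x\|_0$ matched nodes.

*Completeness.* Suppose $a\in\{\pm1\}^m$ cuts at least $K$ edges. Let $g=a_k$ on $R_k$ and its vertex tests, and let $g=(a_k+a_l)/2$ on the test of $kl$. At least $4m+K$ nodes are matched. The vector $Lg$ vanishes on tests, and has absolute value at most $3$ on blocks. Hence $\mathrm{OPT}\le3\sqrt{Nm}$.

*Soundness.* Suppose $\operatorname{maxcut}(H)\le K-\eta m$ and $\|x\|_0\le s+\eta m/2$. We claim that
$$
\|Lg\|_2\ge N\sqrt{\eta m/32}. \tag{7}
$$
The right side is less than $M$, so we may assume $\|Lg\|_2<M$.

Two nodes $i,j$ of one block have the same neighbors, so $(Lg)_i-(Lg)_j=d_i(g_i-g_j)$ with $d_i\ge8$. Thus $|g_i-g_j|<M/4$, and each block has at most one matched node. Let $a_k$ be the mean of $g$ on $R_k$. If $R_k$ has a matched node, then $a_k>3M/4>5/4$.

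Call $k$ good if $\bigl||a_k|-1\bigr|\le1/4$. Call a matched test $i$ quiet if $|(Lg)_i|\le N/4$. At a matched vertex test, $(Lg)_i=N(u_i-a_k)$. At a matched edge test, $(Lg)_i=-N(a_k+a_l)$. Therefore:

- A good $k$ has at most four quiet vertex tests and no matched block node.
- Any other $k$ has no quiet vertex test, at most one matched block node, and at most three incident edge tests.
- A quiet edge test between good vertices $k,l$ forces $a_k$ and $a_l$ to have opposite signs.

So quiet tests and matched block nodes together number at most $4m+\operatorname{maxcut}(H)\le4m+K-\eta m$. At least $4m+K-\eta m/2$ nodes are matched. Hence at least $\eta m/2$ tests have $|(Lg)_i|>N/4$, which proves (7).

*Choice of parameters.* By completeness and (7), an algorithm with sparsity $s+\eta m/2$ and residual ratio less than $\sqrt{\eta N/288}$ distinguishes the two cases.

For (a), take $c=\eta/44$ and $N=\lfloor\eta/(2\epsilon)\rfloor-10$. Then $N\ge\eta/(4\epsilon)$, so $\sqrt{\eta N/288}>c\,\epsilon^{-1/2}$. Also $\epsilon s\le\epsilon(N+10)m\le\eta m/2$.

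For (b), take $N=m^t$ with a fixed integer $t\ge1/\rho$. Then $s\le11m^{t+1}$, and $\sqrt{\eta N/288}>s^{1/2-\rho}$ for all large $m$. Both reductions run in polynomial time. $\square$
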